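# GLOBAL CONVERGENCE OF NEURAL BELLMAN RESIDUAL MINIMIZATION WITHOUT REALIZABILITY OR COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bellman Residual Minimization (BRM) trains a value network by descending a single non-convex objective. Its known global guarantees rest on a Polyak–Łojasiewicz (PL) inequality, which can hold on a finite set of states but fails for the population residual on a continuous one. We prove global convergence without it. Gradient descent on the smoothed residual of an infinitely wide ReLU network drives the residual to zero, from every initialization and for every bounded measurable reward and every discount factor. The transitions may have arbitrary densities, or be piecewise Lipschitz and nonsingular, which allows deterministic and chaotic systems. Neither realizability nor Bellman completeness is assumed. The result transfers to the stochastic primal–dual algorithm `Off-GLADIUS` with finite width and finite data. With clipped targets, single-policy concentrability then suffices to recover $Q^*$. For smooth noisy dynamics we obtain polynomial rates, and for transitions with densities we also treat a feature-learning regime. Realizability and coverage alone are shown to give no uniform rate.

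## 1 INTRODUCTION

Offline reinforcement learning (RL) with neural networks combines bootstrapping, off-policy data and function approximation. Semi-gradient methods such as Q-learning can diverge under this combination (Baird, 1995; Achiam et al., 2019). BRM avoids the instability by following the gradient of the mean squared Bellman error, with an auxiliary function to remove the double-sampling bias (Antos et al., 2008; Dai et al., 2018). For control, however, this objective is non-convex even when the parameterization is linear. Whether gradient methods minimize it is a long-standing question (Jiang and Xie, 2025).

The starting point of this work is Anonymous (2027), which introduces `Off-GLADIUS` and analyzes it under realizability, through the PL geometry of Kang et al. (2025). That geometry comes from the smallest eigenvalue of a tangent kernel on finitely many points. On infinitely many states the eigenvalues accumulate at zero, and the population residual satisfies no PL inequality (Remark 4.1). Universal approximation does not close this gap. The iterates could stall at a positive residual while the network, and the policy it induces, become ever more oscillatory. We therefore ask:

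*Does gradient descent on the Bellman residual reach $Q^*$ when the network has to generalize across a continuous state space?*

We show that it does for a broad class of MDPs. Our contributions are the following.

- We prove that residual gradient descent on an infinitely wide ReLU network converges globally, for noisy and for piecewise Lipschitz dynamics. The function $Q^*$ may be discontinuous, and the data need not be close to on-policy (Theorem 5.3).
- We carry the guarantee to `Off-GLADIUS` with finite networks, mini-batches and a finite dataset. No expressiveness assumption is placed on its auxiliary network.
- For smooth noisy dynamics we obtain the usual rates of kernel gradient descent for regression, up to a logarithm, with polynomial width, time and sample size (Theorem 5.4). We also treat mean-field Langevin training (Theorem 5.5).
- We show that no rate can depend only on the norm of $Q^*$ and on coverage (Proposition 6.1).

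Sections 2 and 3 set up the problem, Section 4 describes the algorithm, and Sections 5 and 6 state the results. Appendix A contains the proofs and Appendix B discusses earlier work.

## 2 PROBLEM SETTINGS

### 2.1 Setup

**Markov Decision Process (MDP).** The state space $\mathcal S$ is a compact subset of the unit ball of $\mathbb R^d$, and the action set $\mathcal A$ is finite. The reward $r$ is Borel with $|r|\le1$, and $\gamma\in(0,1)$. The kernel $P(\cdot\mid s,a)$ has mass at most one, the missing mass being termination. Write $Pf(s,a)=P_af(s)=\int f(s')P(ds'\mid s,a)$.

**Policy and Value Functions.** For a temperature $\lambda>0$, let
$$V^Q(s)=\lambda\log\sum_a e^{Q(s,a)/\lambda},\qquad \pi^Q(a\mid s)=e^{(Q(s,a)-V^Q(s))/\lambda}.$$
The function $Q^*$ is the bounded solution of $Q=r+\gamma PV^Q$, and $\pi^*=\pi^{Q^*}$. Both $Q^*$ and $V^{Q^*}$ are bounded by $V_{\max}=(1+\lambda\log|\mathcal A|)/(1-\gamma)$. For a fixed initial distribution, $d_h^\pi$ is the state–action law of $\pi$ at time $h$, and $d^\pi=(1-\gamma)\sum_h\gamma^hd_h^\pi$.

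### 2.2 Offline Reinforcement Learning

The learner receives $N$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. The goal is to make $\|\widehat Q-Q^*\|_{2,\pi^*}$ small, where this is the norm of $L^2(d^{\pi^*})$.

Let $\mu_S$ be the state marginal of $\mu$ and let $\bar P=|\mathcal A|^{-1}\sum_aP_a$. The states reachable from the data are described by the measure $\nu=\sum_{j\ge0}2^{-j-1}\mu_S\bar P^j$. It satisfies
$$\mu_S\le2\nu,\qquad \mu P\le4|\mathcal A|\nu,\qquad \nu P_a\le2|\mathcal A|\nu. \tag{1}$$

## 3 BELLMAN RESIDUAL MINIMIZATION (BRM)

Let $\Phi(q)=c\big(\lambda\log\sum_ae^{q_a/\lambda}\big)$ and $\Phi_Q(s)=\Phi(Q(s,\cdot))$. We treat two choices of $c$ together.

- **Plain targets:** $c$ is the identity.
- **Clipped targets:** $c$ is $C^2$ with $0\le c'\le1$ and $|c''|\le1$. It is the identity on $[-V_{\max},V_{\max}]$, and $c'(v)=0$ for $|v|\ge V_{\max}+2$.

The residual and the risk are
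$$b_Q=r+\gamma P\Phi_Q-Q,\qquad \mathcal R(Q)=\|b_Q\|_{2,\mu}^2 .$$
In both cases $b_{Q^*}=0$. The derivative of $b_Q$ in a direction $h$ is $L_Qh=\gamma P(\nabla\Phi(Q)\cdot h)-h$. Here $\nabla\Phi(Q)=c'(V^Q)\pi^Q$ is nonnegative with sum at most one, so
$$\|L_Qh\|_{2,\mu}\le\|h\|_\circ:=\|h\|_{2,\mu}+\big\|\max_a|h(\cdot,a)|\big\|_{2,\mu P}.$$

The intercept of the tangent to $\Phi$ at $Q$ is
$$I_Q:=\Phi_Q-\nabla\Phi(Q)\cdot Q=c(V^Q)-c'(V^Q)V^Q+\lambda c'(V^Q)\,\mathrm{Ent}(\pi^Q),$$
where Ent is Shannon entropy. It is bounded by $7V_{\max}$, however large $Q$ is. Define the *Newton point* $Q^\sharp$ as the unique bounded solution of the linear equation
$$Q^\sharp=r+\gamma Pf_Q,\qquad f_Q=I_Q+\nabla\Phi(Q)\cdot Q^\sharp . \tag{2}$$
By contraction, $\|f_Q\|_\infty\le15V_{\max}^2$. For plain targets, $Q^\sharp$ is the soft action-value function of the policy $\pi^Q$.

**Lemma 3.1 (Policy iteration is Newton's method; cf. Puterman and Brumelle, 1979).** *For every bounded $Q$, we have $L_Q(Q-Q^\sharp)=b_Q$.*

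*Proof.* The definition of $I_Q$ gives $b_Q=r+\gamma PI_Q+L_QQ$. Equation (2) says $0=r+\gamma PI_Q+L_QQ^\sharp$. Subtract. □

## 4 ALGORITHM

Put $x=(s,1)/\sqrt2$. For each action, $Q(\cdot,a)$ and the auxiliary function $\xi(\cdot,a)$ are separate networks
$$s\mapsto m^{-1/2}\sum_{j=1}^m v_j\,(w_j\cdot x)_+ ,$$
with both layers trained. Neurons are initialized in pairs that share $w_j\sim N(0,I)$ and have $v_j=+1$ and $-1$, so the initial output is zero. For a transition, let $V'=\Phi_Q(s')$, with $V'=0$ at termination.

**Algorithm 1** `Off-GLADIUS` (Anonymous, 2027). For $t=0,\dots,T-1$:

1. **Ascent step.** Take $K_\xi$ gradient steps of size $1/2$ in the parameters of $\xi$ to decrease the mini-batch mean of $(V'-\xi(s,a))^2$.
2. **Descent step.** Take one gradient step of size $\tau_t$ in the parameters of $Q$ to decrease the mini-batch mean of
$$(r+\gamma V'-Q(s,a))^2-\gamma^2(V'-\xi(s,a))^2 .$$

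Each step draws $M$ transitions uniformly from the dataset. The output $\widehat Q$ is the last iterate.

**Infinite-width limit.** The tangent kernel (Jacot et al., 2018) is
$$\mathsf K(s,s')=\mathbb E\big[(w\cdot x)_+(w\cdot x')_+\big]+(x\cdot x')\,\mathbb P(w\cdot x>0,\ w\cdot x'>0).$$
Let $\mathcal H$, with norm $\|\cdot\|$, be the product over actions of its reproducing kernel Hilbert space. Write $\mathsf K_{s,a}\in\mathcal H$ for the representer of evaluation at $(s,a)$. Since $\mathsf K(s,s)\le1$, we have $\|h\|_\infty\le\|h\|$.

We use one known fact about this kernel. On the sphere $\mathbb S^d$, its eigenvalues are positive in degree one and in all even degrees, vanish otherwise, and are of order $k^{-(d+1)}$ in even degree $k$ (Bach, 2017; Bietti and Mairal, 2019). The smooth chart $s\mapsto x/|x|$ maps into an open hemisphere, where parity imposes no constraint. Hence each factor of $\mathcal H$ is the restriction to $\mathcal S$ of the Sobolev space $H^\sigma(\mathbb R^d)$, with $\sigma=(d+1)/2$. The norms are equivalent up to constants depending only on $d$.

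For bounded $Q$, let $\nabla\mathcal R(Q)\in\mathcal H$ represent the functional $h\mapsto2\langle b_Q,L_Qh\rangle_\mu$. The population, infinite-width form of Algorithm 1 is
$$Q_{t+1}=Q_t-\tau_t\nabla\mathcal R(Q_t). \tag{3}$$
Set $\Lambda=1+1/\lambda$, $\bar R=\mathcal R(Q_0)+1$ and $\Gamma_T=\sum_{t<T}\tau_t$. Throughout, the step sizes satisfy
$$0<\tau_t\le\bar\tau:=\big(64+2\Lambda\sqrt{\bar R}\big)^{-1},\qquad \Gamma_T\to\infty .$$

**Remark 4.1 (No PL inequality).** Suppose that $Q^*\in\mathcal H$, that $d^{\pi^*}\le C\mu$, and that $d^{\pi^*}$ has infinite support. The operator $L_{Q^*}:\mathcal H\to L^2(\mu)$ is compact. It has infinite rank, because $\|L_{Q^*}h\|_{2,\mu}\ge(1-\sqrt\gamma)C^{-1/2}\|h\|_{2,\pi^*}$ (Anonymous, 2027, Corollary A.6). Approaching $Q^*$ along a singular vector with singular value $\varsigma>0$ gives $\|\nabla\mathcal R\|^2/\mathcal R\to4\varsigma^2$. So PL fails in every neighborhood of $Q^*$.

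## 5 THEORETICAL ANALYSIS

**Assumption 5.1 (Dynamics).** One of the following holds.

- **(N) Noisy.** All the measures $P(\cdot\mid s,a)$ have densities with respect to one probability measure.
- **(L) Piecewise Lipschitz.** The measure $\nu$ has a Lebesgue density. The outcome of a step is $F(s,a,\omega)$, where $F$ is measurable and $\omega$ is independent noise, possibly trivial. For each $(a,\omega)$, countably many Borel sets cover $\mathcal S$ up to a null set, and on each of them $F(\cdot,a,\omega)$ is Lipschitz or terminates.

Neither case bounds a density or a Lipschitz constant. Coverage is needed only to convert a small residual into a small value error.

**Assumption 5.2 (Coverage).** For some finite $C_\Pi$, one of the following holds.

- **(S)** The targets are clipped and $d^{\pi^*}\le C_\Pi\mu$.
- **(A)** $d_h^\pi\le C_\Pi\mu$ for all $h$ and all, possibly nonstationary, policies $\pi$.

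**Theorem 5.3 (Global convergence).** *Suppose Assumption 5.1 holds.*

*(i) From every $Q_0\in\mathcal H$, the iterates (3) satisfy $\mathcal R(Q_t)\to0$.*

*(ii) Let $\varepsilon,\delta>0$. If $T,K_\xi,M,m,N$ are taken sufficiently large, in this order, then Algorithm 1 satisfies $\mathcal R(\widehat Q)\le\varepsilon$ with probability at least $1-\delta$.*

*If Assumption 5.2 also holds, both statements remain true with $\|Q-Q^*\|_{2,\pi^*}$ in place of $\mathcal R(Q)$.*

**Theorem 5.4 (Rates).**

*(i) If $\|r\|\le B_0$ and $\|Pf\|\le B_0\|f\|_\infty$ for all bounded $f$, then (3) satisfies $\mathcal R(Q_T)=O(\log\Gamma_T/\Gamma_T)$.*

*(ii) If $r(\cdot,a)$ is Lipschitz and $s\mapsto P(\cdot\mid s,a)$ is Lipschitz in total variation, then $\mathcal R(Q_T)=O\big((\log\Gamma_T/\Gamma_T)^{2/(d+1)}\big)$.*

*In both cases, Algorithm 1 with $\tau_t=\bar\tau$ attains $\mathcal R(\widehat Q)\le\varepsilon$ with probability $1-\delta$ using $T,K_\xi,M,m,N$ polynomial in $1/\varepsilon$ and $1/\delta$. In case (i) they are also polynomial in $d,|\mathcal A|,B_0,V_{\max}$ and $1/\lambda$.*

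The argument also applies when the features move. Consider the neurons $\phi(w;s,a)=\beta\tanh(w_a)\tanh(w'\cdot x)$, with $w=((w_a)_a,w')$, and put $Q_\rho=\int\phi(w;\cdot)\,d\rho(w)$. Let $g_\rho(w)=2\langle b_{Q_\rho},L_{Q_\rho}\phi(w;\cdot)\rangle_\mu$. Noisy gradient descent on $\mathcal R$ with weight decay has the mean-field form
$$dw_t=-\big(\nabla g_{\rho_t}(w_t)+\eta w_t\big)dt+\sqrt{2\eta}\,dB_t,\qquad \rho_t=\mathrm{Law}(w_t),\quad \rho_0=N(0,I).$$

**Theorem 5.5 (Feature learning).** *Assume (N) and let $\varepsilon>0$. For all sufficiently large $\beta$, and then all sufficiently small $\eta$, there is $\kappa>0$ such that $\mathcal R(Q_{\rho_t})\le2\varepsilon^2+e^{-\kappa t}\mathcal R(0)$.*

**Sketch of Proof of Theorem 5.3.**

*(I) A descent direction of linear cost suffices.* By Lemma 3.1, moving toward $Q^\sharp$ decreases the risk. Suppose $Q^\sharp$ can be approximated by a function of norm $O(1+\|Q\|)$. While the risk stays away from zero, the gradient is then at least of order $1/(1+\|Q\|)$. The norm $\|Q\|$ grows no faster than the distance traveled, and $\int du/(1+u)$ diverges. A stalled trajectory would therefore lose an infinite amount of risk.

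*(II) The cost is linear.* Under (N), all Newton points lie in one compact set. Under (L) they need not, since $Q^\sharp$ inherits the oscillations of $\pi^Q$. We show that $\pi^Q$ has effective frequency $O(\|Q\|^{1/\sigma})$, even when $Q$ takes very large values. The dynamics multiply this frequency by a factor independent of $Q$. Representing frequency $\ell$ costs norm $\ell^\sigma$. The two exponents cancel, which gives the linear cost required in (I).

*(III) Finite networks and data.* Step (I) tolerates errors in the gradient. Over $T$ rounds the auxiliary network meets only a compact family of targets, so universal approximation replaces completeness.

## 6 A FOUR-STATE OBSTRUCTION TO UNIFORM RATES

For regression, a bound on the norm of the target gives a $1/T$ rate. For BRM it does not, so a rate needs further hypotheses such as those of Theorem 5.4.

**Proposition 6.1.** *Let $d=1$, $\gamma=1/2$, $\lambda=1/8$ and $Q_0=0$, with plain targets. There are absolute constants $C,c_0>0$ with the following property. For every $T$, some four-state, two-action MDP satisfies $\|Q^*\|\le C$ and Assumption 5.2(A) with $C_\Pi\le C$, while the iterates (3) satisfy $\|Q_t-Q^*\|_{2,\pi^*}\ge c_0$ for all $t\le T$.*

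## 7 CONCLUSION

Gradient descent on the smoothed Bellman residual solves off-policy control on continuous state spaces, without realizability, completeness or a PL inequality. Its speed is controlled by the cost of representing the value functions of the policies it passes through.

The results have limits. Under (L) we prove convergence but no polynomial rate. The finite-width theorem is in the kernel regime, and its polynomials are not optimized. Theorem 5.5 concerns the population mean-field dynamics. We do not know whether Theorem 5.3 holds for arbitrary measurable deterministic transitions, or whether clipping can be removed from (S).

## REFERENCES

J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

Anonymous. Globally convergent offline reinforcement learning with smoothed Bellman residual minimization. Submission to ICLR, 2027.

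A. Antos, C. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

Q. Cai, Z. Yang, J. Lee, and Z. Wang. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

G. Cerami. Un criterio di esistenza per i punti critici su varietà illimitate. *Rend. Ist. Lombardo*, 1978.

L. Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. *TMLR*, 2022.

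B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

J. Fan, Z. Wang, Y. Xie, and Z. Yang. A theoretical analysis of deep Q-learning. *L4DC*, 2020.

J. Filar and B. Tolwinski. On the algorithm of Pollatschek and Avi-Itzhak. In *Stochastic Games and Related Topics*, 1991.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Jiang, J. Sirignano, and S. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000, 2023.

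N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. *Statistical Science*, 2025.

E. Kang, H. Yoganarasimhan, and L. Jain. An empirical risk minimization approach for offline inverse reinforcement learning and dynamic discrete choice models. *EC*, 2025.

D. Lee and H. Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 1966.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

J. Sirignano and K. Spiliopoulos. Asymptotics of reinforcement learning with neural networks. *Stochastic Systems*, 2022.

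P. Xu and Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. *ICML*, 2020.

## A TECHNICAL PROOFS

### A.1 Descent toward a moving comparator

Call the problem *$(\varepsilon,B,D)$-approximable* if for every $Q\in\mathcal H$ there is $f\in\mathcal H$ with
$$\|f-Q^\sharp\|_\circ\le\varepsilon,\qquad \|f\|^2\le B^2+D\|Q\|^2 .$$

**Lemma A.1 (Convergence with inexact gradients).** *Let the problem be $(\varepsilon,B,D)$-approximable with $0<\varepsilon\le1$. Let $Q_{t+1}=Q_t-\tau_tg_t$ for $t<T$, where*
$$\|g_t-\nabla\mathcal R(Q_t)\|\le\zeta:=\frac{\varepsilon^2}{1+\|Q_0\|+5\Gamma_T\sqrt{\bar R}} .$$
*Put $W=2\log(\bar R/\varepsilon^2)$. Then $\mathcal R(Q_T)\le5\varepsilon^2$ whenever*
$$\Gamma_T>\frac{(\|Q_0\|^2+2B^2W)\,e^{2DW}}{2\varepsilon^2}. \tag{4}$$

*Proof.* Write $R_t=\mathcal R(Q_t)$, $G_t=\|\nabla\mathcal R(Q_t)\|$ and $u_t=\|Q_t\|^2$.

*Step 1 (descent).* The map $Q\mapsto b_Q$ is 2-Lipschitz in the sup norm, and $|\nabla^2\Phi[h,h']|\le\Lambda\|h\|_\infty\|h'\|_\infty$. Hence $G_t\le4\sqrt{R_t}$ and
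$$\mathcal R(Q+h)\le\mathcal R(Q)+\langle\nabla\mathcal R(Q),h\rangle+\big(4+\Lambda\sqrt{\mathcal R(Q)}\big)\|h\|^2 .$$
We also have $2\langle\nabla\mathcal R(Q_t),g_t\rangle\ge G_t^2+\|g_t\|^2-\zeta^2$. So if $R_t\le\bar R$, the bound on $\tau_t$ gives
$$R_{t+1}\le R_t-\tfrac12\tau_tG_t^2+\tfrac12\tau_t\zeta^2. \tag{5}$$
Since $\Gamma_T\zeta^2\le\varepsilon^2/5$, induction shows that (5) holds at every step and that
$$R_t\le\bar R,\qquad \|Q_t\|\le\|Q_0\|+5\Gamma_T\sqrt{\bar R}. \tag{6}$$
If $R_t\le4\varepsilon^2$ for some $t\le T$, then (5) gives $R_T\le5\varepsilon^2$. Suppose instead that $R_t>4\varepsilon^2$ for all $t\le T$.

*Step 2 (a logarithmic budget).* Let $p_t=\tau_tG_t^2/R_t$. Dividing (5) by $R_t$ and using $1-y\le-\log y$,
$$\sum_{t<T}p_t\le2\log\frac{R_0}{R_T}+\frac{\Gamma_T\zeta^2}{4\varepsilon^2}\le W .$$

*Step 3 (growth of the norm).* Let $f$ approximate $Q_t^\sharp$. By Lemma 3.1,
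$$\langle\nabla\mathcal R(Q_t),Q_t-f\rangle=2R_t+2\langle b_{Q_t},L_{Q_t}(Q_t^\sharp-f)\rangle_\mu\ge2R_t-2\varepsilon\sqrt{R_t}\ge R_t .$$
Expanding $\|Q_t-\tau_tg_t\|^2$ therefore gives
$$u_{t+1}\le u_t+\tau_t\Big(-2R_t+2G_t\|f\|+2\tau_tG_t^2+2\zeta\sqrt{u_t}+2\tau_t\zeta^2\Big).$$
Here $2G_t\|f\|\le R_t/2+2G_t^2\|f\|^2/R_t$ and $2\tau_tG_t^2\le R_t/2$. By (6), the last two terms sum to at most $2\varepsilon^2$. As $R_t>4\varepsilon^2$,
$$u_{t+1}+2\varepsilon^2\tau_t\le u_t+2p_t(B^2+Du_t).$$

*Step 4 (conclusion).* The sequence $y_t=u_t+2\varepsilon^2\Gamma_t$ satisfies $y_{t+1}\le(1+2Dp_t)y_t+2B^2p_t$. By Step 2,
$$2\varepsilon^2\Gamma_T\le y_T\le(\|Q_0\|^2+2B^2W)e^{2DW},$$
which contradicts (4). □

### A.2 Approximating the Newton point

By (1), a uniformly bounded function whose components are small in $L^1(\nu)$ is small in $\|\cdot\|_\circ$.

**Lemma A.2 (Noisy dynamics).** *Under (N), the set $\{Q^\sharp:Q\text{ bounded}\}$ is totally bounded in $\|\cdot\|_\circ$. For every $\varepsilon>0$, the problem is $(\varepsilon,B,0)$-approximable for some $B$.*

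*Proof.* Let $\varpi$ be the dominating measure. The density of $P_a$ lies in $L^1(\nu\otimes\varpi)$, where finite sums of product functions are dense. Thus $P_a:L^\infty(\varpi)\to L^1(\nu)$ is a norm limit of finite-rank operators, and so is compact. The functions $f_Q$ in (2) are uniformly bounded, which proves the first claim. For the second, approximate each point of a finite $\varepsilon/2$-net by a smooth function. □

**Lemma A.3 (Piecewise Lipschitz dynamics).** *Under (L), for every $\varepsilon>0$ the problem is $(\varepsilon,B,D)$-approximable for some finite $B$ and $D$.*

*Proof.* Put $\ell_Q=(1+\|Q\|)^{1/\sigma}$. Call a family $(\varphi_Q)_{Q\in\mathcal H}$ of Borel functions on $\mathcal S$ *tame* if it is uniformly bounded and has the following property. For every $\eta>0$ there is $C$ such that each $\varphi_Q$ is within $\eta$, in $L^1(\nu)$, of a $C\ell_Q$-Lipschitz function. Constants below never depend on $Q$.

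*Step 1 (closure properties).* A fixed bounded Borel function is tame, since Lipschitz functions are dense in $L^1(\nu)$. Uniform limits of tame families are tame.

Let finitely many tame families take values in a closed box, and let $\psi$ be continuous on that box. Their composition with $\psi$ is tame: approximate $\psi$ uniformly by a Lipschitz function, and truncate the approximants to the box. In particular, sums and products of tame families are tame.

*Step 2 (a saturated Sobolev function is tame).* Let $f$ be either $Q(\cdot,a)$ or $Q(\cdot,a)-Q(\cdot,a')$. We show that $g=\tanh f$ is tame.

Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^\sigma}\le C\|Q\|$, and fix an integer $k>\sigma$. For the difference operator $\Delta_hf=f(\cdot+h)-f$, Plancherel's theorem gives
$$\|\Delta_h^kf\|_{L^2}\le C|h|^\sigma\|Q\| .$$
Take an integer $n\ge1$ and a vector $h$ with $n|h|\le1$. For $0\le j\le n$, Newton's formula reads
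$$f(z+jh)=p_z(j)+\sum_{i=0}^{j-k}\binom{j-1-i}{k-1}\Delta_h^kf(z+ih),$$
where $p_z$ is a polynomial of degree less than $k$. Whatever its coefficients, $p_z$ has at most $k$ monotone pieces, so $\tanh p_z$ has total variation at most $2k$. Since $\tanh$ is 1-Lipschitz,
$$\sum_{j<n}|\Delta_hg(z+jh)|\le2k+2n^k\sum_{i<n}|\Delta_h^kf(z+ih)| .$$
Integrate over the ball $|z|\le2$, whose translates by $jh$ all contain $\mathcal S$. Dividing by $n$ and applying Cauchy–Schwarz,
$$\int_{\mathcal S}|\Delta_hg|\,dz\le C\Big(\frac1n+n^k|h|^\sigma\|Q\|\Big).$$

Given $\eta>0$, choose $n$ large and then $c_\eta\le1/n$ small. The right side is then at most $\eta$ whenever $|h|\le c_\eta/\ell_Q$. Mollifying $g$ at scale $c_\eta/\ell_Q$ gives a $C\ell_Q/c_\eta$-Lipschitz function within $\eta$ of $g$ in $L^1(\mathcal S,dz)$. Both functions are bounded by one and $\nu$ has a Lebesgue density. So the error in $L^1(\nu)$ tends to zero with $\eta$, uniformly in $Q$.

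*Step 3 (the coefficients of (2) are tame).* The probability
$$\pi^Q(a\mid\cdot)=\Big(1+\sum_{a'\ne a}e^{(Q(\cdot,a')-Q(\cdot,a))/\lambda}\Big)^{-1}$$
is a function of the variables $\tanh(Q(\cdot,a')-Q(\cdot,a))$ that extends continuously to the closed cube. Likewise, $c'(V^Q)$ and $c(V^Q)-c'(V^Q)V^Q$ extend continuously as functions of $(\tanh Q(\cdot,a))_a$. Indeed, log-sum-exp is continuous on $[-\infty,\infty]^{\mathcal A}$, and both expressions are constant near $+\infty$ and near $-\infty$. Entropy is continuous as well. By Steps 1 and 2, $I_Q$ and the entries of $\nabla\Phi(Q)$ are tame.

*Step 4 (transitions preserve tameness).* Fix $a$, and write $g\circ F_\omega$ for $g(F(\cdot,a,\omega))$, taken to be zero at termination. Let $\mathrm{Lip}(L)$ be the convex set of $L$-Lipschitz functions, and define
$$E_C(\omega)=\sup_{L\in\mathbb N,\ L\ge1}\ \sup_{g\in\mathrm{Lip}(L),\,|g|\le1}\operatorname{dist}_{L^1(\nu)}\big(g\circ F_\omega,\ \mathrm{Lip}(CL)\big)\le1 .$$
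The suprema may be taken over countable sets, so $E_C$ is measurable.

Fix $\omega$ and $\eta$. Choose finitely many disjoint compact sets, each inside one piece of $F(\cdot,a,\omega)$, that carry all but $\eta$ of $\nu$. They lie at positive distance from one another. So $g\circ F_\omega$ is $CL$-Lipschitz on their union, with $C$ independent of $g$ and $L$. A truncated Lipschitz extension shows that $E_C(\omega)\le2\eta$.

Thus $E_C(\omega)\to0$ as $C\to\infty$, and $\mathbb E\,E_C\to0$ by dominated convergence. Distance to a convex set is convex, so Jensen's inequality gives
$$\operatorname{dist}_{L^1(\nu)}\big(P_ag,\mathrm{Lip}(CL)\big)\le\mathbb E\,E_C$$
for all such $g$ and $L$. By (1), $P_a$ is bounded on $L^1(\nu)$. Hence it maps tame families to tame families.

*Step 5 (the exponents cancel).* The Neumann series for (2) converges geometrically in the sup norm, uniformly in $Q$. Its terms are tame by Steps 1, 3 and 4. Hence $Q^\sharp(\cdot,a)$ is tame.

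Take a uniformly bounded $C\ell_Q$-Lipschitz approximant within $\varepsilon/2$ of $Q^\sharp$ in $\|\cdot\|_\circ$. Extend it to $\mathbb R^d$ with support in a fixed ball. Mollify it at a scale $c_\varepsilon/\ell_Q\le1$ small enough to change it by at most $\varepsilon/4$ in the sup norm. Mollification at scale $\theta\le1$ maps $L^2$ to $H^\sigma$ with norm $O(\theta^{-\sigma})$. The resulting function $f$ satisfies $\|f-Q^\sharp\|_\circ\le\varepsilon$ and
$$\|f\|\le C_\varepsilon\ell_Q^\sigma=C_\varepsilon(1+\|Q\|).\qquad\square$$

### A.3 Finite width and finite data

The next lemma is a standard lazy-training estimate (cf. Du et al., 2019), in the uniform form we need.

**Lemma A.4 (Kernel approximation).** *Let $f_\theta$ be one network from Section 4, and let $\Omega\le\sqrt m/2$. With probability $1-\delta$ over the initialization, the following holds. After any sequence of updates $\theta\leftarrow\theta+\sum_i\alpha_i\nabla_\theta f_\theta(s_i)$ whose coefficients have total absolute value at most $\Omega$,*
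$$\Big\|f_\theta-\sum\alpha_i\mathsf K(s_i,\cdot)\Big\|_\infty\le \frac{\mathrm{poly}(\Omega,d,\log(m/\delta))}{\sqrt m},$$
*where the sum runs over all updates.*

*Proof.* Initially $\varrho=\max_j|(v_j,w_j)|=O(\sqrt{d+\log(m/\delta)})$. The gradient in neuron $j$ has norm at most $|(v_j,w_j)|/\sqrt m$. So every neuron keeps norm at most $2\varrho$ and moves by at most $\Delta=2\varrho\Omega/\sqrt m$.

Its activation at $x$ can change only if $|w_j\cdot x|\le\Delta$ initially. Since $|x|\ge1/\sqrt2$, the VC inequality for slabs bounds the fraction of such neurons by $O\big(\Delta+\sqrt{(d+\log(1/\delta))/m}\big)$, uniformly in $x$.

For any two parameter vectors in this neighborhood, $\langle\nabla f_\theta(s),\nabla f_{\theta'}(s')\rangle$ therefore differs from its initial value by $O(\varrho\Delta)$ plus $O(\varrho^2)$ times that fraction. The initial value is uniformly within $\mathrm{poly}(d,\log(m/\delta))/\sqrt m$ of $\mathsf K(s,s')$. This follows from the VC inequality for the indicator term and from a covering argument for the Lipschitz term. Integrating along the segment of each update proves the claim. □

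Fix $\varepsilon$ and $T$, and let $\zeta$ be as in Lemma A.1 with $Q_0=0$. Put $U=5\Gamma_T\sqrt{\bar R}$ and $\eta=\zeta/(20T)$. The ball $\{\|Q\|\le U\}$ is compact in the sup norm, and $\mathcal H$ is dense in $L^2(\mu)$. So in *every* MDP there is a finite $B_\xi$ such that
$$\sup_{\|Q\|\le U}\ \inf_{\|\xi\|\le B_\xi}\|\xi-P\Phi_Q\|_{2,\mu}<\eta. \tag{7}$$

**Lemma A.5 (Tracking).** *Suppose the problem is $(\varepsilon,B,D)$-approximable, (4) holds with $Q_0=0$, and $K_\xi\ge\max\{1,B_\xi^2/\eta^2\}$. Then Algorithm 1 satisfies $\mathcal R(\widehat Q)\le9\varepsilon^2$ with probability $1-\delta$, provided that*

- *$M$ and $m$ exceed a fixed polynomial in $T,K_\xi,1/\varepsilon,1/\delta,d,|\mathcal A|,V_{\max},1/\lambda$, and*
- *$N\ge2\big(T(K_\xi+1)M\big)^2/\delta$.*

*Proof. Step 1 (fresh samples).* With probability $1-\delta/2$, no data index is drawn twice. We may therefore analyze the run in which all sampled transitions are independent.

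*Step 2 (shadow iterates).* Every update has the form in Lemma A.4. Define $\tilde Q,\tilde\xi\in\mathcal H$ by applying the same coefficients to the representers $\mathsf K_{s,a}$. Let
$$\chi=\min\Big\{\frac{\eta}{2K_\xi},\ \frac{\zeta}{18+4\Lambda\sqrt{\bar R}}\Big\},$$
and consider three conditions.

(a) Each network is within $\chi$ of its shadow in the sup norm.

(b) Each mini-batch gradient of a shadow is within $\chi$, in $\mathcal H$, of its conditional mean.

(c) $\|\tilde Q\|\le U$ and $\mathcal R(\tilde Q)\le\bar R$.

While these hold, $|V'|\le U':=U+1+\lambda\log|\mathcal A|$. An ascent step applies the nonexpansive map $I-M^{-1}\sum_i\mathsf K_{s_i,a_i}\otimes\mathsf K_{s_i,a_i}$ to $\tilde\xi$ and adds a vector of norm at most $U'+1$. Hence $\|\tilde\xi\|\le TK_\xi(U'+1)$.

So up to and including the first step at which a condition fails, all coefficients are polynomially bounded. Apply Lemma A.4, Chebyshev's inequality in $\mathcal H$, and a union bound. For the stated $M$ and $m$, with probability $1-\delta/2$ neither (a) nor (b) fails by that step. It remains to show that they preserve (c).

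*Step 3 (the ascent steps).* In round $t$, let $y=P\Phi_{Q_t}$. By (7), (a) and (c), some $\xi^\circ$ has $\|\xi^\circ\|\le B_\xi$ and $\|\xi^\circ-y\|_{2,\mu}\le2\eta$.

Write $K=K_\xi$. Let $\xi_0,\dots,\xi_K$ be exact unit-step gradient descent, started at the current $\tilde\xi$, on the convex 1-smooth function $\frac12\|\xi-y\|_{2,\mu}^2$. The standard bound for gradient descent gives
$$K\|\xi_K-y\|_{2,\mu}^2+\|\xi_K-\xi^\circ\|^2\le\|\xi_0-\xi^\circ\|^2+4K\eta^2 .$$
The exact step is nonexpansive, so the shadow ends within $2K\chi\le\eta$ of $\xi_K$. One round thus increases $\|\tilde\xi\|$ by at most $2B_\xi+2\eta\sqrt K+\eta\le5\eta\sqrt K$. Consequently $\|\xi_0-\xi^\circ\|\le(5T-4)\eta\sqrt K$ in every round. The last display and (a) then give, for the auxiliary network itself,
$$\|\xi-y\|_{2,\mu}\le5T\eta=\zeta/4 .$$

*Step 4 (the descent step).* We have $\tilde Q_{t+1}=\tilde Q_t-\tau_tg_t$, where $g_t$ is the mini-batch mean of
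$$-2\big(r+\gamma V'-Q_t(s,a)\big)\mathsf K_{s,a}+2\gamma\big(r+\gamma\xi(s,a)-Q_t(s,a)\big)\sum_{a'}\partial_{a'}\Phi(Q_t(s',\cdot))\,\mathsf K_{s',a'} .$$
The last sum is zero at termination. If $\xi$ were equal to $y$, the conditional mean of $g_t$ would be $\nabla\mathcal R(Q_t)$. The bias is therefore at most $2\|\xi-y\|_{2,\mu}\le\zeta/2$. Moreover,
$$\|\nabla\mathcal R(Q_t)-\nabla\mathcal R(\tilde Q_t)\|\le(8+2\Lambda\sqrt{\bar R})\chi .$$
Together with (b), this gives $\|g_t-\nabla\mathcal R(\tilde Q_t)\|\le\zeta$. So (6) preserves (c), and Lemma A.1 applies to the shadow. Finally, $\sqrt{\mathcal R(\widehat Q)}\le\sqrt5\,\varepsilon+2\chi\le3\varepsilon$. □

### A.4 Proofs of Theorems 5.3 and 5.4

**Lemma A.6 (From residual to value error).** *Let $Q$ be bounded. Under Assumption 5.2(A),*
$$\|Q-Q^*\|_{2,\pi^*}\le\sqrt{C_\Pi\mathcal R(Q)}/(1-\gamma).$$
*Under Assumption 5.2(S), for every $k\ge1$,*
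$$\|Q-Q^*\|_{2,\pi^*}\le k\,e^{kV_{\max}/\lambda}\sqrt{C_\Pi\mathcal R(Q)}+4\gamma^kV_{\max}.$$

*Proof.* Let $e=Q-Q^*=-b_Q+\gamma P(\Phi_Q-\Phi_{Q^*})$. Let $\pi$ choose an action maximizing $|e(s,\cdot)|$, and let $P^\pi$ be its state–action kernel. Since $|\Phi_Q-\Phi_{Q^*}|\le\max_a|e|$, iteration gives
$$|e|\le\sum_{j<k}(\gamma P^\pi)^j|b_Q|+\gamma^k\|\Phi_Q-\Phi_{Q^*}\|_\infty .$$

Under (A), $d^{\pi^*}(P^\pi)^j\le C_\Pi\mu$ for every $j$. Apply Jensen's inequality and let $k\to\infty$.

Under (S), clipping bounds the last norm by $4V_{\max}$. Also $\pi^*\ge e^{-2V_{\max}/\lambda}$. As in Anonymous (2027, Lemma A.5), we use the flow inequality $\gamma d^{\pi^*}P^{\pi^*}\le d^{\pi^*}$. With Jensen's inequality, it shows that $\gamma P^\pi$ has norm at most $e^{V_{\max}/\lambda}$ on $L^2(d^{\pi^*})$. Finally, $\|b_Q\|_{2,\pi^*}^2\le C_\Pi\mathcal R(Q)$. □

*Proof of Theorem 5.3.* By Lemma A.2 or A.3, the problem is approximable at every accuracy. Since $\Gamma_T\to\infty$, condition (4) holds for all large $T$. Lemma A.1 gives (i) and Lemma A.5 gives (ii). Lemma A.6 gives the last claim; under (S), first take $k$ large and then the residual small. □

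*Proof of Theorem 5.4.* In case (i), equation (2) gives $\|Q^\sharp\|\le16B_0V_{\max}^2$. So the problem is $(\varepsilon,16B_0V_{\max}^2,0)$-approximable for every $\varepsilon$.

In case (ii), equation (2) shows that the functions $Q^\sharp$ are uniformly bounded and uniformly Lipschitz. Extend them with compact support and mollify at a scale proportional to $\varepsilon$. This maps $H^1$ to $H^\sigma$ with norm $O(\varepsilon^{1-\sigma})$. So we may take $B=O(\varepsilon^{1-\sigma})$ and $D=0$.

Condition (4) then requires $\Gamma_T$ of order $\varepsilon^{-2}\log(1/\varepsilon)$ in case (i) and $\varepsilon^{-(d+1)}\log(1/\varepsilon)$ in case (ii). These are the stated rates. The same two arguments, applied to $P\Phi_Q$ with $\|\Phi_Q\|_\infty\le U'$, bound $B_\xi$ in (7) polynomially. Lemma A.5 completes the proof. □

### A.5 Proof of Theorem 5.5

*Step 1 (comparators).* By Lemma A.2, the Newton points have a finite $\varepsilon/2$-net. Approximate each point of the net by finite tanh networks, one per action. For large $\beta$, these can be written as $Q_{\rho'}$ with $\rho'$ finitely supported. Convolving $\rho'$ with a narrow Gaussian makes its entropy finite. So for some finite $E>0$, every bounded $Q$ admits $\rho'$ with
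$$\|Q_{\rho'}-Q^\sharp\|_\circ\le\varepsilon,\qquad \mathrm{KL}(\rho'\|\rho_0)\le E.$$
Take $\eta\le\varepsilon^2/E$.

*Step 2 (dissipation).* Let $\mathcal F(\rho)=\mathcal R(Q_\rho)+\eta\,\mathrm{KL}(\rho\|\rho_0)$ and $\hat\rho\propto e^{-g_\rho/\eta}\rho_0$. The field $\nabla g_\rho(w)$ is bounded, and it is Lipschitz in $w$ and in $\rho$ for the Wasserstein distance. For such fields the dynamics are well posed and satisfy the energy identity
$$\tfrac{d}{dt}\mathcal F(\rho_t)=-\eta^2\int\big|\nabla\log(\rho_t/\hat\rho_t)\big|^2d\rho_t ,$$
which does not require convexity (see Chizat, 2022).

In particular $\mathcal R(Q_{\rho_t})\le\mathcal F(\rho_0)=\mathcal R(0)$, so $|g_{\rho_t}|\le4\beta\sqrt{\mathcal R(0)}$. The Gaussian log-Sobolev inequality and the Holley–Stroock perturbation principle give
$$\tfrac d{dt}\mathcal F(\rho_t)\le-\kappa\,\eta\,\mathrm{KL}(\rho_t\|\hat\rho_t),\qquad \kappa=2\eta\, e^{-8\beta\sqrt{\mathcal R(0)}/\eta}.$$

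*Step 3 (replacing convexity).* The measure $\hat\rho$ minimizes $\rho'\mapsto\int g_\rho\,d\rho'+\eta\,\mathrm{KL}(\rho'\|\rho_0)$, and the value at $\rho$ exceeds the minimum by $\eta\,\mathrm{KL}(\rho\|\hat\rho)$. Take $\rho'$ from Step 1 for $Q_\rho$, and write $R=\mathcal R(Q_\rho)$. Lemma 3.1 gives
$$\int g_\rho\,d(\rho-\rho')\ge2R-2\varepsilon\sqrt R\ge R-\varepsilon^2 .$$
Hence $\eta\,\mathrm{KL}(\rho\|\hat\rho)\ge\mathcal F(\rho)-2\varepsilon^2$. Grönwall's inequality finishes the proof. □

### A.6 Proof of Proposition 6.1

*Step 1 (the MDP).* Let $\psi(u)=\log\frac{1+e^u}2$ and $h(u)=\psi(u)-\frac34u$. The function $h$ is convex, with $h(1),h(2)<-\frac1{16}$ and $h(3)>0$. So $h<-\frac1{16}$ on $[1,2]$, and $h$ has a root $u^*\in(2,3)$. Choose $z\in(0,8)$ with $\psi(z)=2u^*$. The dynamics are as follows.

| State and action | Outcome | Reward |
|---|---|---|
| $s_1$, either action | go to $s_3$ | $-\gamma\lambda\log2$ |
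| $s_2$, either action | go to $s_4$ with probability $\frac38$, else terminate | $-\frac38\gamma\lambda\log2$ |
| $(s_3,1)$ | go to $s_4$ | $-\gamma\lambda\log2$ |
| $(s_4,1)$ | terminate | $\lambda z$ |
| $(s_3,2)$ and $(s_4,2)$ | terminate | $0$ |

Place the states at $s_1=0$, $s_2=\delta\le\frac14$, $s_3=-1$ and $s_4=1$. The initial state is uniform. The behavior policy is uniform, except that it takes action 1 at $s_4$ with probability $p\le\frac12$. Let $\mu$ be its normalized occupancy.

Every pair has $\mu$-mass at least $p/8$, so (A) holds with $C_\Pi=8/p$. Every pair other than $(s_4,1)$ has mass at least $1/16$.

*Step 2 (a constraint).* Put $u(Q)=\gamma\big(V^Q(s_4)/\lambda-\log2\big)$. The residuals at $s_1,s_2,s_3$ are at most $4\sqrt{\mathcal R(Q)}$ in absolute value, which gives
$$Q(s_1,1)-Q(s_2,1)=\gamma\lambda\,h(u(Q))+O\big(\sqrt{\mathcal R(Q)}\big). \tag{8}$$
Since $u(Q^*)=u^*$, the function $Q^*$ agrees at $s_1$ and $s_2$. It is therefore the restriction of a smooth function independent of $\delta$, and $\|Q^*\|\le C$.

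*Step 3 (the barrier).* At $Q_0=0$ we have $u=0$, and only $(s_4,1)$ has a nonzero residual. Thus $\mathcal R(Q_t)\le p$ for all $t$, by (5) with zero gradient error. It follows that $\|Q_t\|\le T$ and that each step changes $u$ by $O(\sqrt p)$.

Fix $p$ as a small absolute constant. Then choose $\delta$ so small that $T\|\mathsf K_{s_1,1}-\mathsf K_{s_2,1}\|\le\sqrt p$. For $t\le T$, equation (8) gives $|h(u(Q_t))|<\frac1{16}$. So $u(Q_t)$ can neither enter nor jump over $[1,2]$, and it stays below $1$.

Since $u^*>2$, we get $\max_a|Q_t(s_4,a)-Q^*(s_4,a)|\ge2\lambda$. Both pairs at $s_4$ have $d^{\pi^*}$-mass bounded below by an absolute constant, which proves the claim. □

## B RELATED WORKS

**Bellman Residual Minimization.** Baird (1995) introduced residual gradients, and Antos et al. (2008) introduced the debiased objective. The table compares optimization guarantees for control. Our proofs do not use the convergence theorem of Anonymous (2027).

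| Work | Guarantee | Basis |
|---|---|---|
| Dai et al. (2018) | stationary point | smoothness |
| Lee and Yang (2026) | global for tables; stationary for linear features | finite-dimensional analysis |
| Kang et al. (2025); Anonymous (2027) | global | Jacobian conditioning on finite sets; realizability |
| This paper | global for the population residual | Assumption 5.1 |

**Other neural value-learning methods.** The analyses of neural Q-learning by Cai et al. (2019) and Xu and Gu (2020) impose a condition tying the sampling policy to the greedy policies and to $\gamma$. Sirignano and Spiliopoulos (2022) treat finite state spaces. Fan et al. (2020) study fitted Q-iteration with a regression oracle and a closure assumption. Jiang et al. (2023) prove convergence of residual gradient flow in the kernel limit for linear differential equations, where the objective is convex. Theorem 5.3 holds for each MDP separately, so it is consistent with the minimax lower bounds of Foster et al. (2022).

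**Origins of the techniques.** Lemma 3.1 is classical. Filar and Tolwinski (1991) used the policy-iteration step as a descent direction for the squared residual, and Bhandari and Russo (2024) use a related idea for policy gradients. Weighting a gradient by $1+\|Q\|$ goes back to Cerami (1978), and estimates that are linear in the highest norm go back to Moser (1966). The proof of Theorem 5.5 follows Chizat (2022) and Nitanda et al. (2022), with Lemma 3.1 in place of convexity. To our knowledge, the new ingredients are the rate against a moving comparator (Lemma A.1) and the linear bound on the cost of the Newton point (Lemma A.3).
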